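\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{The Convex Hull of a Separable Power Function over the Simplex\\ for All Exponents up to Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the set $\cS^\kappa$ of pairs $(x,y)$ such that $x$ lies in the standard simplex of $\RR^n$ and $y_j=x_j^\kappa$ for every $j$. Its convex hull has been known for $\kappa=2$, where the doubly nonnegative relaxation is exact. For other exponents, Dey and Kocuk proved that a power cone relaxation is exact with high probability when $n$ is large and the objective is uniformly random. We determine the convex hull for every $\kappa\in(1,2]$ and every $n$. It is obtained by adding two explicit convex inequalities per coordinate to the doubly nonnegative constraints. The result extends to convex functions with nonpositive third derivative, which may differ between coordinates. One of the two inequalities contains a univariate integral. For fixed $\kappa\in(1,2)$, we also give a conic relaxation with $O(n\log^2(1/\varepsilon))$ linear matrix inequalities that lies within distance $\varepsilon$ of the convex hull. Finally, we disprove a conjecture of Dey and Kocuk on $3\times3$ submatrices, find the exact asymptotic probability that their power cone relaxation fails, and extend their probabilistic theorem to log-concave coefficients.
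\end{abstract}

\section{Introduction}

Let $\Delta^n=\{x\in\RR^n_+:\sum_j x_j=1\}$ and, for $\kappa>1$, let
\[
\cS^\kappa=\{(x,y)\in\Delta^n\times\RR^n:\ y_j=x_j^\kappa,\ j=1,\dots,n\}.
\]
A linear function on $\cS^\kappa$ is a separable function $\sum_j(\alpha_jx_j+\beta_jx_j^\kappa)$ on the simplex, with summands that are convex or concave according to the signs of the $\beta_j$. Dey and Kocuk~\cite{DK} asked for the convex hull of this set. They also showed that linear optimization becomes NP-hard when $\Delta^n$ is replaced by a general polytope.

Two applications motivate their question. The first is separable standard quadratic programming~\cite{BL}, which is the case $\kappa=2$. The second is a node of a potential-based flow network, where $x_j$ is the share of the demand that arrives on edge $j$ and $y_j$ is the scaled potential drop on that edge. Here the exponent need not be two. For instance, the Hazen--Williams law for water pipes has $\kappa=1.852$.

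To our knowledge, all earlier descriptions of $\conv(\cS^\kappa)$ concern $\kappa=2$. A completely positive description follows from Burer~\cite{Burer}. The doubly nonnegative relaxation was shown to be exact for certain classes of objectives in~\cite{GY,DK}, and for all objectives when $n\le3$ in~\cite{DK}. Exactness for all $n$ was conjectured in~\cite{DK} and recently proved by Blekherman, Dey, Dunbar and Kocuk~\cite[Proposition~5.7]{BDDK}. Their proof rests on a decomposition of copositive matrices and is specific to quadratic objectives. For $\kappa\ne2$, each of the nine relaxations tested in~\cite{DK} leaves a gap in the experiments reported there. The available guarantees concern the power cone relaxation, called the \textbf{P} relaxation. The main one states that it is exact with probability tending to one as $n\to\infty$ when the coefficients are independent and uniform on $(-1,1)$~\cite[Theorem~4]{DK}.

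We give a relaxation that is exact for every objective, every $n$ and every $\kappa\in(1,2]$. Namely, a pair $(x,y)\in\Delta^n\times\RR^n$ belongs to $\conv(\cS^\kappa)$ if and only if there is a positive semidefinite, entrywise nonnegative matrix $X$ with row sums $x$ such that, for every $j$,
\begin{equation}\label{eq:intro}
\begin{aligned}
y_j&\le x_j^{2-\kappa}X_{jj}^{\kappa-1},\\
y_j&\ge 1+\kappa(x_j-1)+\frac{\kappa(\kappa-1)}2\Big(1-2x_j+X_{jj}+(2-\kappa)\int_0^1h_j(a,X)\,a^{\kappa-3}\,da\Big).
\end{aligned}
\end{equation}
Here $h_j(a,X)$ is the value of a convex quadratic program, given in~\eqref{eq:h}. Thus the matrix variable of the quadratic case suffices for the whole range of exponents.

The results are organized as follows:
\begin{itemize}
\item Section~\ref{sec:relax} constructs a convex relaxation \textbf{H} and a finite conic relaxation $\mathbf H_\varepsilon$.
\item Section~\ref{sec:main} contains the main results.
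\begin{itemize}
\item The \textbf{H} relaxation is the convex hull (Theorem~\ref{thm:hull} and Corollary~\ref{cor:power}). The theorem also covers different exponents in different coordinates and exponents below one, two extensions proposed in~\cite{DK}.
\item The $\mathbf H_\varepsilon$ relaxation has size polynomial in $n$ and $\log(1/\varepsilon)$, and it lies within $\ell_1$-distance $\varepsilon$ of the convex hull (Theorem~\ref{thm:eps}).
\end{itemize}
\item Section~\ref{sec:weak} examines two cheaper relaxations from~\cite{DK}. Proposition~\ref{prop:counter} disproves \cite[Conjecture~2]{DK}. Theorem~\ref{thm:random}, valid for all $\kappa>1$, shows that the \textbf{P} relaxation fails with probability $(\frac12+o(1))(\frac78)^n$ for uniform coefficients. It also proves asymptotic exactness for log-concave coefficients.
\end{itemize}

\noindent\textbf{Notation}: We write $\mathbb S^n_+$ for the positive semidefinite matrices of order $n$, $e$ for the all-ones vector and $e^j$ for the $j$-th unit vector. The relation $X\ge0$ is entrywise, and $t_+=\max\{t,0\}$. For a differentiable function $f$, the tangent at $p$ is $T^f_p(t)=f(p)+f'(p)(t-p)$. We omit the superscript when $f$ is clear.

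\section{Relaxations}\label{sec:relax}

Both relaxations are built on the doubly nonnegative set
\[
\cD=\{(x,X)\in\Delta^n\times\mathbb S^n_+:\ X\ge0,\ Xe=x\}.
\]
On $\cD$ we regard $x$ as a linear function of $X$. We have $0\le X_{ij}\le x_i$, so row $i$ of $X$ vanishes when $x_i=0$. Since $e^TXe=1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
(g^Tx)^2\le g^TXg\qquad\text{for all }g\in\RR^n.
\end{equation}
In particular, $x_j^2\le X_{jj}\le x_j$.

\subsection{The hinge relaxation}

We work with the following class of functions.

\begin{definition}[Admissible function]
A continuous function $\phi:[0,1]\to\RR$ is admissible if $\phi(0)=0$ and $\phi$ is three times continuously differentiable on $(0,1]$ with $\phi''\ge0$ and $\phi'''\le0$.
\end{definition}

Examples are $t^\kappa$ for $1<\kappa\le2$, $-t^\kappa$ for $0<\kappa<1$, and $t\ln t$. For admissible $\phi_1,\dots,\phi_n$, let
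\[
\cS^\phi=\{(x,y)\in\Delta^n\times\RR^n:\ y_j=\phi_j(x_j),\ j=1,\dots,n\}.
\]
Put $\omega_j=-\phi_j'''/2\ge0$. Taylor's formula at the point $1$ expresses $\phi_j$ through squared hinge functions:
\begin{equation}\label{eq:taylor}
\phi_j(t)=\phi_j(1)+\phi_j'(1)(t-1)+\frac{\phi_j''(1)}2(1-t)^2+\int_0^1(a-t)_+^2\,\omega_j(a)\,da .
\end{equation}
By monotone convergence this also holds at $t=0$, and hence $\int_0^1a^2\omega_j(a)\,da<\infty$.

To lift a squared hinge, we use $(a-t)_+^2=\max_{c\ge0}\{2c(a-t)-c^2\}$, substitute $t=x_j$ and $c=g^Tx$, and linearize. This gives
\begin{equation}\label{eq:h}
h_j(a,X)=\sup_{g\in\RR^n_+}\big\{2g^T(ax-Xe^j)-g^TXg\big\},\qquad a\in[0,1].
\end{equation}
With $\psi_j(t)=\phi_j(t)/t$, we now define two functions on $\cD$:
\begin{align*}
L_j(X)&=\phi_j(1)+\phi_j'(1)(x_j-1)+\frac{\phi_j''(1)}2(1-2x_j+X_{jj})+\int_0^1h_j(a,X)\,\omega_j(a)\,da,\\
U_j(X)&=\begin{cases}x_j\,\psi_j(X_{jj}/x_j)&\text{if }x_j>0,\\ 0&\text{if }x_j=0.\end{cases}
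\end{align*}
The \emph{hinge relaxation}, or \textbf{H} relaxation, is
\[
\cS^\phi_H=\{(x,y):\ \exists X\text{ with }(x,X)\in\cD\text{ and }L_j(X)\le y_j\le U_j(X),\ j=1,\dots,n\}.
\]
The upper bound arises from multiplying a concave function of $x_j$ by $x_j$ and passing to the perspective, as in the reformulation-perspectification technique (RPT)~\cite{RPT}.

\begin{lemma}\label{lem:valid}
Each $\psi_j$ is nondecreasing and concave on $(0,1]$. The set $\cS^\phi_H$ is convex and contains $\cS^\phi$.
\end{lemma}
\begin{proof}
The first claim follows from $\psi_j(t)=\int_0^1\phi_j'(\theta t)\,d\theta$, because $\phi_j'$ is nondecreasing and concave. The perspective of $\psi_j$ is therefore concave on the cone $\{0<X_{jj}\le x_j\}\cup\{(0,0)\}$, so $U_j$ is concave on $\cD$.

The function $h_j$ is a supremum of functions that are affine in each of $a$ and $X$, so it is convex in each of them. Taking $g=0$ gives $h_j\ge0$. By $X\ge0$ and~\eqref{eq:CS}, the expression in~\eqref{eq:h} is at most $2a\,g^Tx-(g^Tx)^2\le a^2$. Thus $L_j$ is finite and convex on $\cD$, and $\cS^\phi_H$ is convex.

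If $x\in\Delta^n$ and $X=xx^T$, then $h_j(a,X)=(a-x_j)_+^2$. By~\eqref{eq:taylor}, $L_j(X)=\phi_j(x_j)=U_j(X)$.
\end{proof}

\subsection{A finite conic relaxation}

Let $1<\kappa<2$. To obtain a small finite formulation, we replace the squared hinges by the functions
\[
r_s(t)=\frac{t^2}{t+s}=t-s+\frac{s^2}{t+s},\qquad s>0,
\]
which depend analytically on their parameter. Quadrature of such functions was used for semidefinite approximation in~\cite{FSP,FF}, and Gaussian rules on dyadic intervals were applied to fractional powers in~\cite{BP}. We need the following one-sided version of these constructions.

\begin{lemma}\label{lem:quad}
Let $1<\kappa<2$ and $0<\varepsilon\le\frac12$. There are $N=O\big((\kappa-1)^{-1}\log^2(1/\varepsilon)\big)$ and positive numbers $\eta_0,\dots,\eta_N,s_1,\dots,s_N$ such that $\tilde\phi(t)=\eta_0t^2+\sum_{l=1}^N\eta_lr_{s_l}(t)$ satisfies
\[
0\le t^\kappa-\tilde\phi(t)\le\varepsilon t\qquad\text{for all }t\in[0,1].
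\]
\end{lemma}
\begin{proof}
The beta integral gives $t^\kappa=\int_0^\infty r_s(t)\,d\mu(s)$, where $d\mu=\pi^{-1}\sin((\kappa-1)\pi)\,s^{\kappa-2}ds$. Let $M=\lceil\log_2(2/\varepsilon)\rceil$ and $K=\lceil M/(\kappa-1)\rceil$. We split the integral into three parts.

We discard the part over $(0,2^{-K})$. Since $r_s(t)\le t$, it is at most $2^{-K(\kappa-1)}t\le\varepsilon t/2$.

On $(2^M,\infty)$ we replace $r_s(t)$ by $t^2/(1+s)$, which lies between $(1-2^{-M})r_s(t)$ and $r_s(t)$. This produces the term $\eta_0t^2$.

The rest consists of $K+M$ intervals $[d,2d]$. On each we use the $M$-point Gaussian rule for $\mu$. This rule has positive weights and nodes in the interval, is exact for polynomials of degree below $2M$, and does not overestimate the integral of a smooth function with nonnegative $2M$-th derivative~\cite{Gautschi}. In particular, it does not overestimate the integral of $s\mapsto1/(t+s)$. Let $Q$ be the Taylor polynomial of this function of degree $2M-1$ at $3d/2$. On $[d,2d]$,
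\[
0\le\frac1{t+s}-Q(s)=\Big(\frac{s-3d/2}{t+3d/2}\Big)^{2M}\frac1{t+s}\le\frac{9^{-M}}{t+s}.
\]
Hence the rule returns at least $\int_d^{2d}Q\,d\mu\ge(1-9^{-M})\int_d^{2d}(t+s)^{-1}d\mu$.

The total error is nonnegative and at most $\varepsilon t/2+2^{-M}t^\kappa\le\varepsilon t$. The number of nodes is $N=M(K+M)$.
\end{proof}

For an index $j$ and a number $s>0$, consider the following constraints on $(x,X)\in\cD$ and on new variables $u,v\in\RR^n_+$ and $\sigma,z\in\RR$:
\begin{equation}\label{eq:block}
\begin{gathered}
\begin{bmatrix}X&u&v\\ u^T&\sigma&1\\ v^T&1&x_j+s\end{bmatrix}\succeq0,\qquad z=x_j-s+s^2\sigma,\\
v_i^2\le x_i(X_{ij}+sx_i),\qquad x_i^2\le u_iv_i,\qquad i=1,\dots,n.
\end{gathered}
\end{equation}
The second line consists of rotated second-order cone constraints, again of RPT type. When $X=xx^T$, system~\eqref{eq:block} is satisfied by
\[
u=(x_j+s)^{-1/2}x,\qquad v=(x_j+s)^{1/2}x,\qquad\sigma=(x_j+s)^{-1},\qquad z=r_s(x_j).
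\]

Take the data of Lemma~\ref{lem:quad} and one copy of~\eqref{eq:block} for each pair $(j,s_l)$. Denote the variable $z$ of that copy by $z_{jl}$. The $\mathbf H_\varepsilon$ \emph{relaxation} $\cS^\kappa_\varepsilon$ is the projection onto $(x,y)$ of these constraints together with $(x,X)\in\cD$ and
\begin{equation}\label{eq:eps}
\eta_0X_{jj}+\sum_{l=1}^N\eta_lz_{jl}\ \le\ y_j\ \le\ x_j^{2-\kappa}X_{jj}^{\kappa-1},\qquad j=1,\dots,n.
\end{equation}
This set is convex, and it contains $\cS^\kappa$ because $\tilde\phi(t)\le t^\kappa$.

\section{Exactness and Approximation Guarantees}\label{sec:main}

Following~\cite{DK}, we measure a relaxation $\cT$ of a set $\cS$ by the gap
\[
O_{\cS,\cT}(\alpha,\beta)=\min_{(x,y)\in\cS}\{\alpha^Tx+\beta^Ty\}-\inf_{(x,y)\in\cT}\{\alpha^Tx+\beta^Ty\}.
\]
Section~\ref{sec:tangent} bounds the objective value of a relaxed point from below by a convex combination of objective values on the simplex. Sections~\ref{sec:exact} and~\ref{sec:approx} apply this bound to \textbf{H} and $\mathbf H_\varepsilon$.

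\subsection{Tangent inequalities}\label{sec:tangent}

Fix $(x,X)\in\cD$ throughout this subsection. For a set $I\subseteq\{i:x_i>0\}$ and $i\in I$, put
\[
m_{ij}=\frac{X_{ij}}{x_i}\in[0,1],\qquad t_i=\sum_{k\in I}m_{ik}\in(0,1],\qquad w_i=\frac{x_i}{t_i},\qquad w_0=1-\sum_{i\in I}w_i .
\]
Later, $I$ will consist of the concave coordinates of the objective. Then $w_i$ will be the weight of a point whose only nonzero concave coordinate is the $i$-th one, with value $t_i$. For $\kappa=2$ and a single convex coordinate, these weights appear in the proof of \cite[Theorem~3]{DK}. The reduction to one nonzero concave coordinate also underlies the algorithm of~\cite{BL}. When $|I|=1$, the nodes $0,t_i$ and weights $w_0,w_i$ form the classical two-point Gauss--Radau rule.

\begin{lemma}\label{lem:weights}
Let $c\in\RR^I$, and define $b\in\RR^n$ by $b_i=c_i/t_i$ for $i\in I$ and $b_i=0$ otherwise. Then $b^TXb\le\sum_{i\in I}w_ic_i^2$. Moreover, $w_0\ge0$.
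\end{lemma}
\begin{proof}
Since $X\ge0$ and $2b_ib_k\le b_i^2+b_k^2$,
\[
b^TXb\le\sum_{i\in I}b_i^2\sum_{k\in I}X_{ik}=\sum_{i\in I}b_i^2x_it_i=\sum_{i\in I}w_ic_i^2 .
\]
If all $c_i$ equal one, then $b^Tx=1-w_0$. So~\eqref{eq:CS} gives $(1-w_0)^2\le1-w_0$, and hence $w_0\ge0$.
\end{proof}

The next definition isolates the one property of the lower bounds on $y_j$ that we need.

\begin{definition}[Domination]
Let $f$ be continuously differentiable on $[0,1]$. A number $z$ dominates $f$ at $j$ if
\begin{equation}\label{eq:dom}
z\ \ge\ T^f_p(x_j)+\sum_{i\in I}w_i\big[T^f_{p_i}(m_{ij})-T^f_p(m_{ij})\big]
\end{equation}
for every $I\subseteq\{i:x_i>0\}$, every $p\in[0,1]$ and all $p_i\in[0,p]$, $i\in I$.
\end{definition}

The right-hand side of~\eqref{eq:dom} is linear in $f$, and it equals $f(x_j)$ when $f$ is affine. Hence domination is preserved under nonnegative combinations of pairs $(z,f)$. It is also preserved if we add an affine function $\ell$ to $f$ and add $\ell(x_j)$ to $z$.

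\begin{lemma}\label{lem:dom}
The following hold at every index $j$:
\begin{itemize}
\item[(i)] $h_j(a,X)$ dominates $(a-t)_+^2$ for every $a\in[0,1]$.
\item[(ii)] $1-2x_j+X_{jj}$ dominates $(1-t)^2$, and $X_{jj}$ dominates $t^2$.
\item[(iii)] If~\eqref{eq:block} holds, then $z$ dominates $r_s$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $I$, $p$ and the $p_i$.

(i) Put $c_0=(a-p)_+$ and $c_i=(a-p_i)_+-c_0$. Since $p_i\le p$, we have $c_i\ge0$. The tangents of $(a-t)_+^2$ satisfy
\[
T_p(t)=2c_0(a-t)-c_0^2,\qquad T_{p_i}(t)-T_p(t)=2c_i(a-t)-2c_0c_i-c_i^2 .
\]
Let $b$ be as in Lemma~\ref{lem:weights} and use $g=c_0e+b\ge0$ in~\eqref{eq:h}. Since $b_ix_i=w_ic_i$, we get
\[
h_j(a,X)\ge2c_0(a-x_j)-c_0^2+\sum_{i\in I}w_i\big[2c_i(a-m_{ij})-2c_0c_i\big]-b^TXb .
\]
Lemma~\ref{lem:weights} now gives~\eqref{eq:dom}.

(ii) Let $d=e-e^j$. Since $X\succeq0$, we have $2g^TXd-g^TXg\le d^TXd$ for all $g$. Therefore $h_j(1,X)\le d^TXd=1-2x_j+X_{jj}$, and the first claim follows from (i) with $a=1$. Adding the affine function $2t-1$ gives the second.

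(iii) Let $\tau=1/(p+s)$ and
\[
\rho(t)=s\big[(t+s)^{-1/2}-\tau(t+s)^{1/2}\big].
\]
This function is convex on $[0,1]$ and nonnegative on $[0,p]$. The tangent of $r_s$ at $p$ is $T_p(t)=t-s+s^2(2\tau-\tau^2(t+s))$, so $\rho^2=r_s-T_p$. For $i\in I$, the second line of~\eqref{eq:block} gives $v_i\le x_i(m_{ij}+s)^{1/2}$ and then $u_i\ge x_i(m_{ij}+s)^{-1/2}$. Hence
\[
s(u_i-\tau v_i)\ge x_i\,\rho(m_{ij}).
\]
Put $c_i=\rho(p_i)\ge0$, and let $b$ be as in Lemma~\ref{lem:weights}. We evaluate the quadratic form of the matrix in~\eqref{eq:block} at the vector $(-b,s,-s\tau)$ and obtain
\begin{align*}
z-T_p(x_j)=s^2\big(\sigma-2\tau+\tau^2(x_j+s)\big)
&\ge2s\,b^T(u-\tau v)-b^TXb\\
&\ge\sum_{i\in I}w_i\big[2c_i\rho(m_{ij})-c_i^2\big]\\
&\ge\sum_{i\in I}w_i\big[c_i^2+2c_i\rho'(p_i)(m_{ij}-p_i)\big].
\end{align*}
The last step uses the convexity of $\rho$. The final bracket is the tangent of $\rho^2=r_s-T_p$ at $p_i$, evaluated at $m_{ij}$. It therefore equals $T_{p_i}(m_{ij})-T_p(m_{ij})$.
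\end{proof}

We now add the inequalities~\eqref{eq:dom} over the convex coordinates. The restriction $p_i\le p$ causes no loss, because an optimal allocation among convex coordinates grows with the amount to be allocated.

\begin{lemma}\label{lem:sum}
Let $\emptyset\ne J\subseteq\{1,\dots,n\}$ and $I=\{i\notin J:x_i>0\}$. For $j\in J$, let $f_j$ be convex and continuously differentiable on $[0,1]$, and let $z_j$ dominate $f_j$ at $j$. For $\theta\in[0,1]$, define
\[
V(\theta)=\min\Big\{\sum_{j\in J}f_j(\xi_j):\ \xi\in\RR^J_+,\ \sum_{j\in J}\xi_j=\theta\Big\}.
\]
Then $\sum_{j\in J}z_j\ge w_0V(1)+\sum_{i\in I}w_iV(1-t_i)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dom}(ii), we may add $\zeta t^2$ to $f_j$ and $\zeta X_{jj}$ to $z_j$ for any $\zeta>0$. This changes $V$ by at most $\zeta$. Letting $\zeta\to0$, it suffices to treat the case in which every $f_j'$ is strictly increasing.

For $\lambda\le\bar\lambda:=\min_{j\in J}f_j'(1)$, let $\xi_j(\lambda)\in[0,1]$ be the solution of $f_j'(\xi_j)=\max\{\lambda,f_j'(0)\}$. It is continuous and nondecreasing in $\lambda$, and it minimizes $f_j(t)-\lambda t$ over $[0,1]$. The sum $\sum_j\xi_j(\lambda)$ is zero for very negative $\lambda$ and at least one at $\bar\lambda$. We can therefore choose $\lambda_0\le\bar\lambda$ and $\lambda_i\le\lambda_0$, $i\in I$, with
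\[
\sum_{j\in J}\xi_j(\lambda_0)=1,\qquad\sum_{j\in J}\xi_j(\lambda_i)=1-t_i .
\]
Since they minimize the Lagrangian, the vectors $\xi(\lambda_0)$ and $\xi(\lambda_i)$ attain $V(1)$ and $V(1-t_i)$.

Let $\nu_j(\lambda)=(f_j'(0)-\lambda)_+$. As $\nu_j(\lambda)\xi_j(\lambda)=0$, the tangent of $f_j$ at $\xi_j(\lambda)$ is
\[
t\ \longmapsto\ f_j(\xi_j(\lambda))+\lambda\,(t-\xi_j(\lambda))+\nu_j(\lambda)\,t .
\]
Apply~\eqref{eq:dom} with $p=\xi_j(\lambda_0)$ and $p_i=\xi_j(\lambda_i)\le p$. The terms that involve $\nu_j$ add up to
\[
\nu_j(\lambda_0)x_j+\sum_{i\in I}w_i\big(\nu_j(\lambda_i)-\nu_j(\lambda_0)\big)m_{ij}\ \ge\ 0,
\]
so we may drop them. Next we sum over $j\in J$. Rows of $X$ outside $I\cup J$ vanish, so $Xe=x$ and $e^Tx=1$ give
\[
\sum_{j\in J}m_{ij}=1-t_i,\qquad\sum_{j\in J}x_j=1-\sum_{i\in I}w_it_i .
\]
The first identity makes the coefficient of each $\lambda_i$, $i\in I$, vanish. What remains is
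\[
\sum_{j\in J}z_j\ \ge\ V(1)-\lambda_0\sum_{i\in I}w_it_i+\sum_{i\in I}w_i\big[V(1-t_i)-V(1)+\lambda_0t_i\big].
\]
The terms in $\lambda_0$ cancel, which proves the lemma.
\end{proof}

The upper bounds $U_j$ handle the concave coordinates with the same weights.

\begin{proposition}\label{prop:key}
Let $\phi_1,\dots,\phi_n$ be admissible, and let $\tilde\phi_1,\dots,\tilde\phi_n$ be convex and continuously differentiable on $[0,1]$. Suppose that, for every $j$, we have $y_j\le U_j(X)$ and $y_j$ dominates $\tilde\phi_j$ at $j$. Then, for all $\alpha,\beta\in\RR^n$,
\begin{equation}\label{eq:key}
\alpha^Tx+\beta^Ty\ \ge\ \min_{\xi\in\Delta^n}\Big\{\alpha^T\xi+\sum_{j:\beta_j>0}\beta_j\tilde\phi_j(\xi_j)+\sum_{i:\beta_i\le0}\beta_i\phi_i(\xi_i)\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
Let $J=\{j:\beta_j>0\}$ and $I=\{i\notin J:x_i>0\}$. Write the objective on the right of~\eqref{eq:key} as $\sum_kf_k(\xi_k)$, where $f_j(t)=\alpha_jt+\beta_j\tilde\phi_j(t)$ for $j\in J$ and $f_i(t)=\alpha_it+\beta_i\phi_i(t)$ for $i\notin J$. Note that $f_i(0)=0$ for $i\notin J$.

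If $i\notin I\cup J$, then $x_i=0$ and $y_i\le0$, so $\alpha_ix_i+\beta_iy_i\ge0$. If $i\in I$, then $m_{ii}\le t_i$, and Lemma~\ref{lem:valid} gives
\[
y_i\le x_i\psi_i(m_{ii})\le x_i\psi_i(t_i)=w_i\phi_i(t_i).
\]
Since $\beta_i\le0$ and $x_i=w_it_i$, it follows that $\alpha_ix_i+\beta_iy_i\ge w_if_i(t_i)$. We distinguish two cases.
\begin{itemize}
\item Case 1: $J=\emptyset$. Then $t_i=1$ and $w_i=x_i$ for $i\in I$. Thus $\alpha^Tx+\beta^Ty\ge\sum_{i\in I}x_if_i(1)$, which is a convex combination of objective values at vertices of $\Delta^n$.
\item Case 2: $J\ne\emptyset$. For $j\in J$, the number $\alpha_jx_j+\beta_jy_j$ dominates $f_j$ at $j$. Lemma~\ref{lem:sum} yields
\[
\alpha^Tx+\beta^Ty\ \ge\ w_0V(1)+\sum_{i\in I}w_i\big[V(1-t_i)+f_i(t_i)\big].
\]
Here $V(1)$ is the objective value of a point of $\Delta^n$ supported in $J$, and each bracket is the objective value of a point supported in $J\cup\{i\}$. The weights sum to one, and they are nonnegative by Lemma~\ref{lem:weights}.
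\end{itemize}
In both cases~\eqref{eq:key} follows.
\end{proof}

\subsection{Exactness of the hinge relaxation}\label{sec:exact}

We can now prove the main theorem.

\begin{theorem}\label{thm:hull}
For every $n$ and all admissible $\phi_1,\dots,\phi_n$, we have $\conv(\cS^\phi)=\cS^\phi_H$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:valid} gives $\conv(\cS^\phi)\subseteq\cS^\phi_H$. Conversely, let $(x,y)\in\cS^\phi_H$, with associated matrix $X$.

For $\delta\in(0,1)$, let $\phi_j^\delta$ be the right-hand side of~\eqref{eq:taylor} with the integral restricted to $[\delta,1]$. The weight $\omega_j$ is continuous on that interval, so we may differentiate under the integral. Hence $\phi_j^\delta$ is convex and continuously differentiable on $[0,1]$. Moreover,
\[
0\le\phi_j(t)-\phi_j^\delta(t)\le\int_0^\delta a^2\omega_j(a)\,da,
\]
so $\phi_j^\delta\to\phi_j$ uniformly as $\delta\to0$.

Integrate the inequality of Lemma~\ref{lem:dom}(i) against $\omega_j$ over $[\delta,1]$. Then add $\phi_j''(1)/2\ge0$ times the first inequality of Lemma~\ref{lem:dom}(ii), and add the affine part of~\eqref{eq:taylor}. This shows that
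\[
L_j(X)-\int_0^\delta h_j(a,X)\,\omega_j(a)\,da
\]
dominates $\phi_j^\delta$ at $j$. Since $h_j\ge0$ and $y_j\ge L_j(X)$, so does $y_j$.

We apply Proposition~\ref{prop:key} with $\tilde\phi_j=\phi_j^\delta$ and let $\delta\to0$. For all $\alpha,\beta$, we obtain
\[
\alpha^Tx+\beta^Ty\ge\min\{\alpha^Tx'+\beta^Ty':(x',y')\in\cS^\phi\}.
\]
Thus no hyperplane separates $(x,y)$ from the compact convex set $\conv(\cS^\phi)$, and the point belongs to it.
\end{proof}

For $\phi_j(t)=t^\kappa$, we have $\psi_j(t)=t^{\kappa-1}$ and $\omega_j(a)=\frac12\kappa(\kappa-1)(2-\kappa)a^{\kappa-3}$. This gives the description announced in the introduction.

\begin{corollary}\label{cor:power}
For every $n$ and every $\kappa\in(1,2]$,
\[
\conv(\cS^\kappa)=\{(x,y):\ \exists X\text{ with }(x,X)\in\cD\text{ and \eqref{eq:intro} for }j=1,\dots,n\}.
\]
\end{corollary}

At $\kappa=2$, the two inequalities in~\eqref{eq:intro} reduce to $y_j=X_{jj}$. This endpoint is the result of~\cite{BDDK}, which our proof does not use.

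\begin{remark}
Theorem~\ref{thm:hull} also covers $y_j=x_j^{\kappa_j}$ with arbitrary exponents $\kappa_j\in(0,2]$, after changing the sign of $y_j$ when $\kappa_j<1$. For power functions, scaling the variables extends it to the ground set $\{x\ge0:\sum_ja_jx_j=1\}$ with all $a_j>0$. An additional coordinate with $\phi=0$ handles the constraint $\sum_ja_jx_j\le1$.
\end{remark}

\subsection{Approximation guarantee for the conic relaxation}\label{sec:approx}

When $\kappa$ is irrational and $n\ge2$, the set $\conv(\cS^\kappa)$ has no finite semidefinite representation, because its projection onto $(x_1,y_1)$ is not semialgebraic. The next theorem shows that high accuracy nevertheless requires only a small conic formulation.

\begin{theorem}\label{thm:eps}
Let $1<\kappa<2$ and $0<\varepsilon\le\frac12$, and let $N=O\big((\kappa-1)^{-1}\log^2(1/\varepsilon)\big)$ be as in Lemma~\ref{lem:quad}. The relaxation $\cS^\kappa_\varepsilon\supseteq\conv(\cS^\kappa)$ is described by $nN$ linear matrix inequalities of order $n+2$, $n$ power cone constraints, and $O(n^2N)$ linear and three-dimensional second-order cone constraints. It has the following properties:
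\begin{itemize}
\item[(i)] $O_{\cS^\kappa,\cS^\kappa_\varepsilon}(\alpha,\beta)\le\varepsilon\max_j(\beta_j)_+$ for all $\alpha,\beta\in\RR^n$.
\item[(ii)] For every $(x,y)\in\cS^\kappa_\varepsilon$, there is $d\in\RR^n_+$ with $e^Td\le\varepsilon$ and $(x,y+d)\in\conv(\cS^\kappa)$.
\end{itemize}
\end{theorem}
\begin{proof}
The counts are read off from~\eqref{eq:block} and~\eqref{eq:eps}. Let $(x,y)\in\cS^\kappa_\varepsilon$. By Lemma~\ref{lem:dom}(ii) and (iii), each $y_j$ dominates at $j$ the convex function $\tilde\phi$ of Lemma~\ref{lem:quad}. For $\xi\in\Delta^n$, we have
\[
\sum_{j:\beta_j>0}\beta_j\big(\xi_j^\kappa-\tilde\phi(\xi_j)\big)\le\varepsilon\sum_j(\beta_j)_+\xi_j\le\varepsilon\max_j(\beta_j)_+ .
\]
Proposition~\ref{prop:key} therefore gives
\[
\alpha^Tx+\beta^Ty\ \ge\ \min_{(x',y')\in\cS^\kappa}\{\alpha^Tx'+\beta^Ty'\}-\varepsilon\max_j(\beta_j)_+ ,
\]
which is (i). The right-hand side is the minimum of the same linear function over the compact convex set $\conv(\cS^\kappa)-\{(0,d):d\ge0,\ e^Td\le\varepsilon\}$. As $(\alpha,\beta)$ is arbitrary, $(x,y)$ lies in this set, which is (ii).
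\end{proof}

\section{Weaker Relaxations}\label{sec:weak}

We now turn to two cheaper relaxations from~\cite{DK}. Section~\ref{sec:minors} shows that the semidefinite constraint in $\cD$ cannot be replaced by the $3\times3$ constraints proposed there. Section~\ref{sec:random} determines how often the \textbf{P} relaxation fails.

\subsection{A strict containment example}\label{sec:minors}

Let $\kappa=2$. The \textbf{PRS} relaxation of~\cite{DK} is then $\{(x,\diag X):(x,X)\in\cD\}$. Their \textbf{PRs$^3$} relaxation replaces the condition $X\succeq0$ by
\begin{equation}\label{eq:minors}
\begin{bmatrix}X_{ii}&X_{ij}&x_i\\X_{ij}&X_{jj}&x_j\\x_i&x_j&1\end{bmatrix}\succeq0,\qquad1\le i<j\le n.
\end{equation}
Conjecture~2 of~\cite{DK} asserts that the two relaxations coincide.

\begin{proposition}\label{prop:counter}
For $\kappa=2$ and every $n\ge4$, the \textbf{PRs$^3$} relaxation strictly contains the \textbf{PRS} relaxation.
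\end{proposition}
\begin{proof}
Rows of $X$ with $x_i=0$ vanish, so by appending zeros it suffices to treat $n=4$. Take $\hat x=\frac1{12}(5,1,2,4)^T$ and $\hat y=\diag\hat X$, where
\[
\hat X=\frac1{288}\begin{bmatrix}77&19&24&0\\19&5&0&0\\24&0&24&0\\0&0&0&96\end{bmatrix},\qquad
\hat X-\hat x\hat x^T=\frac1{288}\begin{bmatrix}27&9&4&-40\\9&3&-4&-8\\4&-4&16&-16\\-40&-8&-16&64\end{bmatrix}.
\]
We have $\hat X\ge0$, $\hat Xe=\hat x$ and $\hat x_j^2\le\hat y_j\le\hat x_j$. All $2\times2$ principal submatrices of $\hat X-\hat x\hat x^T$ are positive semidefinite, which is equivalent to~\eqref{eq:minors}. Thus $(\hat x,\hat y)$ lies in the \textbf{PRs$^3$} relaxation.

Let $d=(1,-3,-1,0)^T$. For any $(x,X)\in\cD$ and $y=\diag X$, substituting $x=Xe$ and $1=e^TXe$ gives
\[
8y_1+8y_2-4y_3-7y_4-12x_1-4x_2+2x_4+5=d^TXd+8X_{24}+12X_{34}\ge0 .
\]
At $(\hat x,\hat y)$ the left-hand side equals $-\frac1{18}$. So this point is not in the \textbf{PRS} relaxation.
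\end{proof}

\subsection{The power cone relaxation under random objectives}\label{sec:random}

The \textbf{P} relaxation is $\cS^\kappa_P=\{(x,y)\in\Delta^n\times\RR^n:x_j^\kappa\le y_j\le x_j\text{ for all }j\}$. For uniform coefficients, the proof of \cite[Theorem~4]{DK} bounds its failure probability from above by $(1+o(1))(7/8)^n$. Normal coefficients are studied there by simulation. The next theorem gives the exact asymptotics in the first case and proves convergence in the second.

\begin{theorem}\label{thm:random}
Let $\kappa>1$. Let the $2n$ entries of $(\alpha,\beta)$ be independent with a common distribution function $F$, and put $P_n=\Pr\big(O_{\cS^\kappa,\cS^\kappa_P}(\alpha,\beta)>0\big)$.
\begin{itemize}
\item[(i)] If $F$ is the uniform distribution on $(-1,1)$, then $P_n=(\frac12+o(1))(\frac78)^n$.
\item[(ii)] If $F$ has a log-concave density and $F(0)>0$, then $P_n\to0$.
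\end{itemize}
\end{theorem}
\begin{proof}
Put $\gamma_j=\alpha_j+\min\{\beta_j,0\}$. Optimizing over $\cS^\kappa_P$ amounts to minimizing
\[
G(x)=\sum_j\big(\gamma_jx_j+(\beta_j)_+x_j^\kappa\big)
\]
over $\Delta^n$, whereas the true objective is $G(x)+\sum_j(-\beta_j)_+(x_j-x_j^\kappa)$. So the relaxation is exact if and only if $G$ has a minimizer with $x_j\in\{0,1\}$ whenever $\beta_j<0$.

Almost surely the $\gamma_j$ are distinct and the $\beta_j$ are nonzero. Relabel the coordinates so that $\gamma_1<\dots<\gamma_n$. If $\beta_1<0$, then $e^1$ minimizes $G$. Hence failure requires $\beta_1>0$, and in that case $\gamma_1=\alpha_1$.

(i) Failure implies the event $E=\{\gamma_j\ge-1\text{ for all }j\}$. A single pair has $\gamma<-1$ with probability $\frac18$, so $\Pr(E)=(\frac78)^n$. Given $E$, the pairs $(\gamma_j,\beta_j)$ before relabeling are independent and identically distributed. Their density is a positive constant on $(-1,0)\times(-1,1)$.

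Fix $k\ge2$ and condition on $E$. Then $\gamma_k\to-1$ in probability. Given $\gamma_1,\dots,\gamma_n$ with $\gamma_k<0$, the variables $\beta_1,\dots,\beta_k$ are independent and uniform on $(-1,1)$. In particular, the conditional failure probability is at most $\frac12+o(1)$.

For the lower bound, suppose that $\beta_1>0$ and that the first index $l$ with $\beta_l<0$ satisfies $l\le k$. This has conditional probability $\frac12-2^{-k}+o(1)$. On $\Delta^n$,
\[
G(x)=\gamma_l+\sum_{j\ne l}\big((\gamma_j-\gamma_l)x_j+(\beta_j)_+x_j^\kappa\big).
\]
Each summand has a unique minimizer over $x_j\ge0$, namely
\[
x_j^*=\Big(\frac{\gamma_l-\gamma_j}{\kappa\beta_j}\Big)^{1/(\kappa-1)}\ \text{ for }j<l,\qquad x_j^*=0\ \text{ for }j>l.
\]
The sum $\sum_{j<l}x_j^*$ is positive. It is at most $\sum_{j\le k}\big((\gamma_k+1)/(\kappa|\beta_j|)\big)^{1/(\kappa-1)}$, which tends to zero in probability. When the sum is below one, $G$ has a unique minimizer on $\Delta^n$, and its $l$-th coordinate lies in $(0,1)$. The relaxation then fails. So the conditional failure probability is at least $\frac12-2^{-k}-o(1)$. Since $k$ is arbitrary, (i) follows.

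(ii) The distribution function of a log-concave density is log-concave~\cite{Prekopa}. Therefore $F(b)F(z-b)\ge F(0)F(z)$ whenever $z\le b\le0$. Let $\Gamma$ be the distribution function of a single $\gamma_j$ before relabeling. It is continuous, and $\Gamma\ge F$. For $z<0$ with $F(z)>0$,
\[
\Gamma(z)\ge\int_z^0F(z-b)\,dF(b)\ge F(0)F(z)\int_z^0\frac{dF(b)}{F(b)}=F(0)F(z)\ln\frac{F(0)}{F(z)} .
\]
Fix $C>0$ and, for large $n$, choose $z_n$ with $\Gamma(z_n)=C/n$. Then $F(z_n)\le C/n<F(0)$, so $z_n<0$ and
\[
nF(z_n)\le\frac{C}{F(0)\ln(nF(0)/C)}\longrightarrow0 .
\]
If the relaxation fails, then either all $\gamma_j$ exceed $z_n$ or some $\alpha_j$ is at most $z_n$. Hence $P_n\le\exp(-C)+nF(z_n)$. Letting $n\to\infty$ and then $C\to\infty$ proves (ii).
\end{proof}

\section{Conclusion}

We described the convex hull of $\cS^\kappa$ for all $\kappa\in(1,2]$ and all $n$, and more generally for separable convex functions with nonpositive third derivative. The description uses a single doubly nonnegative matrix and two convex inequalities per coordinate. The same argument gives conic formulations whose size is polynomial in $n$ and $\log(1/\varepsilon)$. We also showed that the \textbf{PRs$^3$} relaxation is weaker than \textbf{PRS}, and we determined the asymptotic failure probability of the \textbf{P} relaxation for uniform coefficients.

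Two questions remain open. First, the description~\eqref{eq:intro} contains an integral, and we do not know whether a rational $\kappa\in(1,2)$ admits an exact semidefinite representation of polynomial size. Second, the convex hull for $\kappa>2$ is not determined here. Both inequalities in~\eqref{eq:intro} rely on the sign of the third derivative, which changes at $\kappa=2$. A computational study of $\mathbf H_\varepsilon$ on water network instances would also be of interest.

\begin{thebibliography}{99}

\bibitem{BDDK}
G.~Blekherman, S.~S. Dey, A.~Dunbar, and B.~Kocuk.
Copositive matrices with ordered off-diagonal entries.
arXiv:2605.15970, 2026.

\bibitem{BL}
I.~M. Bomze and M.~Locatelli.
Separable standard quadratic optimization problems.
\emph{Optimization Letters}, 6:857--866, 2012.

\bibitem{BP}
A.~Bonito and J.~E. Pasciak.
Numerical approximation of fractional powers of elliptic operators.
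\emph{Mathematics of Computation}, 84:2083--2110, 2015.

\bibitem{Burer}
S.~Burer.
On the copositive representation of binary and continuous nonconvex quadratic programs.
\emph{Mathematical Programming}, 120:479--495, 2009.

\bibitem{DK}
S.~S. Dey and B.~Kocuk.
Convexification of a separable function over a polyhedral ground set.
arXiv:2510.16595, 2025. Numbering refers to the version of October 2025.

\bibitem{FF}
O.~Faust and H.~Fawzi.
Rational approximations of operator monotone and operator convex functions.
arXiv:2305.12405, 2023.

\bibitem{FSP}
H.~Fawzi, J.~Saunderson, and P.~A. Parrilo.
Semidefinite approximations of the matrix logarithm.
\emph{Foundations of Computational Mathematics}, 19:259--296, 2019.

\bibitem{Gautschi}
W.~Gautschi.
\emph{Orthogonal Polynomials: Computation and Approximation}.
Oxford University Press, 2004.

\bibitem{GY}
Y.~G. G\"okmen and E.~A. Y{\i}ld{\i}r{\i}m.
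On standard quadratic programs with exact and inexact doubly nonnegative relaxations.
\emph{Mathematical Programming}, 193:365--403, 2022.

\bibitem{Prekopa}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem{RPT}
J.~Zhen, D.~de~Moor, and D.~den Hertog.
An extension of the reformulation-linearization technique to nonlinear optimization.
Optimization Online preprint, 2021.

\end{thebibliography}

\end{document}
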